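# A Free Lunch After All: Exact Prediction-Powered Intervals That Are Never Wider Than Classical Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-tuned prediction-powered inference (PPI++) promises confidence intervals that always improve on intervals built from gold-standard labels alone. Mani et al. (2025) showed that the promise fails in finite samples: the estimator can be less accurate, and its always-narrower intervals under-cover. We prove that a different procedure keeps the promise. For bounded labels, we construct an interval that has at least nominal coverage at every sample size, is no wider than the classical exact interval on any dataset, and asymptotically attains the semiparametrically efficient width. Nothing is assumed about the quality of the pseudo-labels or the amount of unlabeled data. The classical interval may be Clopper–Pearson's, Gaffke's or, for finitely many label values, any regular monotone equal-tailed exact interval. We also mark the limits of the result. The corresponding guarantee is impossible for Student's interval with Gaussian labels, for mean squared error, and for power.

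## 1 Introduction

An estimate of a prevalence or of a model's average score is usually reported with a confidence interval, and the width of that interval determines how many gold-standard labels must be bought. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) narrows the interval using cheap pseudo-labels on unlabeled data.

Since pseudo-labels may be poor, PPI++ (Angelopoulos et al., 2023b) estimates how much to trust them. Its authors describe the resulting intervals as always improving on classical ones. Mani et al. (2025) showed that this is only an asymptotic statement. Estimating the weight adds variance, and the usual PPI++ interval is narrower on every dataset only because it ignores that variance. They conclude that improvement requires some assumption on the pseudo-labels.

Their analysis concerns particular estimators. The underlying question is whether *any* interval can meet three requirements at once:

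- **(V) Valid:** coverage is at least $1-\alpha$, for every distribution and sample size.
- **(W) Never wider:** on every dataset, it is at most as wide as the classical interval.
- **(E) Efficient:** asymptotically, it realizes the full benefit of the pseudo-labels.

Any two are easy to obtain, and there is reason to doubt that all three are compatible. Useless pseudo-labels sometimes look useful. An efficient interval then shrinks and loses coverage, and (W) forbids recovering the loss by widening on other datasets.

We show that **for bounded labels, (V), (W) and (E) can hold together, with no assumption on the pseudo-labels and no loss of guaranteed coverage.**

The proof has two parts. First, the coverage lost by switching to a prediction-powered interval can be made as small as any prescribed $e^{-o(n)}$. Second, exact classical intervals hold a *reserve*: they can be moved, without being widened, so that coverage exceeds $1-\alpha$ by an amount $e^{-o(n)}$ under every distribution. The reserve pays for the switch. Our contributions are as follows:

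- In Section 4.1, we show that for Gaussian labels the under-coverage found by Mani et al. affects every procedure.
- In Section 4.2, we prove the free lunch for bounded labels, with arbitrary covariates, any learned predictor and any amount of unlabeled data.
- In Section 4.3, we show that (W) cannot be replaced by dominance in mean squared error or in power.

## 2 Related Work

The efficiency bound for semi-supervised mean estimation is studied by Zhang et al. (2019). Finite-sample valid prediction-powered procedures appear in Angelopoulos et al. (2023a), Csillag et al. (2025) and Park et al. (2025). These do not bound the width by the classical width on every dataset. Bashari et al. (2025) guard against poor synthetic data by allowing the error rate to rise to $\alpha+\varepsilon$. To our knowledge, no earlier procedure satisfies (V), (W) and (E).

Without pseudo-labels, Romano and Wolf (2000) gave exact intervals of asymptotically optimal width. Our main baseline is the interval of Gaffke (2005) and Learned-Miller and Thomas (2019), whose validity was proved by Vlassis and Thomas (2026). It is asymptotically efficient and has the Clopper–Pearson endpoints on binary data (Ming et al., 2026), so it leaves no first-order conservatism to exploit.

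We use several older ideas. Choosing a width from a first-stage sample goes back to Stein (1945), and comparing error rates conditionally on that stage is standard in adaptive designs (Müller and Schäfer, 2004). Our binary reserve uses the randomized interval of Stevens (1950). Raising coverage by moving a set of fixed size is familiar from Hwang and Casella (1982). Our Gaussian result is a quantitative relative of the admissibility theorems of Joshi (1966) and Kabaila et al. (2010). The main new ingredient is the construction of reserves for general labels.

## 3 Setup and Preliminaries

**Notation:** Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. We write $|B|$ for the length of an interval $B$. Constants $c,C>0$ may change from line to line. They, and the meaning of "large $n$", depend only on $\alpha$ and, where relevant, the number of label values.

**Problem Setting:** We observe $n$ i.i.d. pairs $(X_i,Y_i)\sim P$ and $N\in\{0,1,\dots,\infty\}$ independent unlabeled copies of $X$. The case $N=\infty$ means that the law of $X$ is known. The covariate $X$ is arbitrary and includes any pseudo-labels. Except in Section 4.1, $Y\in[0,1]$. The target is $\theta=\mathbb E Y$. We write $\sigma^2=\operatorname{Var}Y$, and $\bar Y,\hat\sigma$ for the sample mean and standard deviation. An interval is *label-only* if it depends only on $Y_1,\dots,Y_n$ and independent randomization.

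**Definition 3.1 (Classical Exact Interval).** Let $(D_0,\dots,D_n)$ be uniform on the simplex. For $y\in[0,\infty)^n$, let $K_y$ be the distribution function of $\sum_{i\ge1}D_iy_i$, and let $L(y)$ be its $\alpha/2$ quantile. For labels in $[0,1]$, *Gaffke's interval* is $G=[L,U]$ with $U(y)=1-L(1-y)$. On binary data it is the Clopper–Pearson interval.

We use the theorem of Vlassis and Thomas (2026) in the following form. If $Y_1,\dots,Y_n$ are i.i.d. and nonnegative with mean $\theta>0$, then

$$P\{K_Y(\theta)\le\beta\}\le\beta\qquad\text{for all }\beta\in[0,1].\tag{1}$$

Hence $G$ is *equal-tailed exact*: $P(L>\theta)\le\alpha/2$ and $P(U<\theta)\le\alpha/2$ for every law.

**Definition 3.2 (Regular Interval).** A label-only interval $B$ is *$\eta$-regular* if, for every label vector:

1. $|B|\le2(z\hat\sigma+\eta)/\sqrt n$ always;
2. with probability at least $1-\eta$ over its randomization, its endpoints are within $\eta/\sqrt n$ of $\bar Y\mp z\hat\sigma/\sqrt n$.

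Gaffke's interval is $C/\sqrt n$-regular (Lemma A.1).

**Prediction-Powered Inference:** A *learner* is any rule that maps labeled data to a predictor $f$ with values in $[0,1]$. It may return a fixed model, tune a weight as in PPI++, or train from scratch. Put $\gamma=N/(n+N)$, with $\gamma=1$ if $N=\infty$. The PPI estimator with predictor $\gamma f$ has variance $v(f)^2/n$, where

$$v(f)^2=\operatorname{Var}(Y-\gamma f(X))+\gamma(1-\gamma)\operatorname{Var}f(X)=(1-\gamma)\sigma^2+\gamma\operatorname{Var}(Y-f(X)).$$

The minimum is attained at $f^*(X)=\mathbb E[Y\mid X]$. It equals the efficiency bound $v_*^2=\sigma^2-\gamma\operatorname{Var}f^*(X)$.

## 4 Theoretical Analysis

We begin with Gaussian labels, where the obstruction is real. We then state the main results and develop their two ingredients. Proofs not given here are in Appendix A.

### 4.1 Warm Up: Gaussian Labels

Let the pseudo-label $X\sim N(0,1)$ and the label $Y\sim N(\theta,\sigma^2)$ be jointly Gaussian with correlation $\rho$. Let $B_t$ be Student's interval, with critical value $t$.

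**Proposition 4.1 (No Free Lunch, Gaussian Case).** *Let $n\ge2$, and let $J$ be any interval with $|J|\le|B_t|$ on every dataset. Fix $r<1$ and $p>0$. Suppose that at some correlation $\rho$ we have $P(|J|\le r|B_t|)\ge p$ for all $(\theta,\sigma)$. Then at correlation zero,*

$$\inf_{\theta,\sigma}P(\theta\in J)\le1-\alpha-P\{rt<|T_{n-1}|\le t\}\cdot2^{-1/p}(1-\rho^2)^{n/(2p)},$$

*where $T_{n-1}$ has Student's distribution.*

So a never-wider interval that benefits from imperfect pseudo-labels must under-cover. The forced loss is exponentially small, however, and a very small reserve could absorb it.

### 4.2 A Free Lunch for Bounded Labels

**Theorem 4.2 (Free Lunch).** *For every $n\ge2$, every $N$ and every learner, there is an interval $J$ with the following properties.*

- **(V)** *$P(\theta\in J)\ge1-\alpha$ for every law of $(X,Y)$ with $Y\in[0,1]$.*
- **(W)** *$|J|\le|G|$ for every dataset and every outcome of the randomization.*
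- **(E)** *For every such law, with probability at least $1-1/n$,*
$$\sqrt n\,|J|\le2z\,v(f)+C\eta_n,\qquad\eta_n=n^{-1/12}(\log n)^{1/3},$$
*where $f$ is the learner's output on the first $\Theta(n\eta_n)$ labeled points.*

*If the labels are known to be binary, one may take $\eta_n=(\log n/n)^{1/3}$, and no randomization is needed.*

Since $v(f)^2\le v_*^2+\|f-f^*\|_{L^2(P_X)}^2$, a universally consistent learner (Stone, 1977) gives the following.

**Corollary 4.3 (Efficiency).** *For $X\in\mathbb R^d$, a single procedure satisfies (V) and (W) at every $n$ and has $\sqrt n|J|\le2zv_*+o_P(1)$ under every $P$.*

For labels with finitely many values, such as ratings, the particular form of the baseline does not matter.

**Theorem 4.4 (General Baselines).** *Let the labels take values in a fixed finite set. Let $B_n$ be any deterministic, label-only, equal-tailed exact intervals with $|B_n|\ge n^{-2}$. Suppose the upper endpoint is symmetric and nondecreasing in the labels, and $B_n$ is $o(1)$-regular. Then Theorem 4.2 holds for laws on this set, with $B_n$ in place of $G$ and some sequence $\eta_n\to0$.*

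#### 4.2.1 The Cost of Switching

**Definition 4.5 (Switched Interval).** Take a label-only interval $B$, a tolerance $\eta$ and a constant $A$. Put $\ell=\lceil\eta n\rceil+1$ and $n'=n-2\ell$.

1. Train $f$ on the first $\ell$ labeled points.
2. On the next $\ell$, compute the sample standard deviations $\hat s$ of $Y$ and $\hat s_f$ of $Y-f(X)$. Put $\hat v^2=(1-\gamma)\hat s^2+\gamma\hat s_f^2$.
3. Let $T$ be the mean of $Y-\gamma f(X)$ over the last $n'$ points, plus $\gamma$ times the unlabeled mean of $f$. Let $I$ have center $T$ and half-width $h=(z\hat v+A\eta)/\sqrt n$.
4. Report $J=I$ if $z\hat v+2A\eta\le z\hat s$ and $|I|\le|B|$. Otherwise report $J=B$, computed from all $n$ labels.

**Theorem 4.6 (Cost of Switching).** *There is $A=A(\alpha)$ with the following property. Let $n^{-1/3}\le\eta\le1/20$, let $B$ be $\eta$-regular, and put $\delta=8e^{-n\eta^3/8}$. Then $|J|\le|B|$ always, and for every $P$,*

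$$P(\theta\in J)\ge P(\theta\in B)-\delta,\qquad P\{\sqrt n|J|\le2zv(f)+8A\eta\}\ge1-\delta.$$

This theorem does not require $B$ to be valid. It therefore also applies to the Wald interval, the usual baseline for PPI++.

To remove the loss $\delta$, we need the following notion.

**Definition 4.7 (Reserve).** $B$ has *reserve* $\delta$ if some label-only interval $B'$ satisfies $|B'|\le|B|$ always and $P(\theta\in B')\ge1-\alpha+\delta$ for every label distribution in the model.

#### 4.2.2 Warm-up: The Reserve with Binary Labels

**Lemma 4.8.** *For large $n$, the Clopper–Pearson interval has reserve $c/\sqrt n$. The interval $B'$ can be taken deterministic and $C/\sqrt n$-regular.*

Here the reserve comes from discreteness. Smoothing the count saves width of order $1/n$, which can be spent on a higher confidence level.

#### 4.2.3 The Reserve with General Labels

**Lemma 4.9.** *For large $n$, each of the following has reserve $\exp(-Cn^{3/4}\log n)$:*

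*(a) Gaffke's interval, over all laws on $[0,1]$;*

*(b) any baseline in Theorem 4.4.*

*Given any labels, $B'$ equals the baseline with probability at least $1-2/n$.*

The idea is as follows. On rare samples with unusually many small labels, the interval almost certainly lies below $\theta$. Moving it to a random location then gains coverage. This harms distributions for which such samples are typical, so we compensate those by moving, with much larger probability, the intervals of still smaller samples. The chain ends at distributions under which the interval almost never lies below $\theta$. An equal-tailed interval has coverage to spare there.

#### 4.2.4 Combining the Two Ingredients

*Proof of Theorems 4.2 and 4.4.* Take $B'$ from Lemma 4.8 or 4.9, and let $\delta_0$ be the smaller of its reserve and $1/n$. Let $\eta$ be the larger of $\{8\log(8/\delta_0)/n\}^{1/3}$ and the regularity parameter of $B'$. Apply Theorem 4.6 to $B'$. The coverage is at least $(1-\alpha+\delta_0)-\delta_0$, the width is at most that of the baseline, and $\eta$ has the stated order.

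For the finitely many $n$ to which these results do not apply, report the baseline. Properties (V) and (W) are then immediate, and (E) holds after enlarging $C\eta_n$ at those $n$. ∎

### 4.3 What Cannot Be Free

One might instead ask for a never-worse point estimate or a never-weaker test. Neither can be had with any asymptotic gain.

**Proposition 4.10 (Error and Power).** *Consider all laws of $(X,Y)$ with binary $Y$.*

*(a) An estimator whose mean squared error never exceeds that of $\bar Y$ equals $\bar Y$ almost surely under every law.*

*(b) Suppose $J$ satisfies (V) and $P(t\in J)\le P(t\in G)$ for all $n$, all $P$ and all $t\ne\theta$. Then $|J|/|G|\to1$ in probability whenever $\mathbb E\operatorname{Var}(Y\mid X)>0$.*

Part (a) is a short consequence of the classical admissibility of the sample proportion. Part (b) applies in particular to intervals contained in $G$. A free lunch must therefore move the interval as well as shorten it.

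## 5 Discussion

**A Cautionary Note:** The warning of Mani et al. extends to all procedures for point estimation, for power, and for Gaussian intervals. Theorem 4.2 also does not validate the usual PPI++ interval.

**An Optimistic Note:** For exact intervals with bounded labels, no belief about the pseudo-labels is needed. Their full asymptotic value is available while keeping the classical coverage guarantee and never reporting a wider interval.

**A Practical Note:** Properties (V) and (W) hold at every $n$, but our constants are not optimized and we report no experiments. For non-binary labels the reserve is tiny, so the zero-loss procedure is guaranteed to gain only at very large $n$. Accepting a coverage loss of $1/n$ in Theorem 4.6 restores the rate $(\log n/n)^{1/3}$. We do not know the optimal remainder in (E), or whether the result extends to general M-estimation.

## A Proofs

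We collect some lemmas, prove the switching theorem, construct the reserves, and end with the negative results.

### A.1 Foreword and Useful Lemmas

Write $D_i=E_i/\sum_{j=0}^nE_j$ with i.i.d. standard exponentials $E_j$. The weighted mean $M=\sum_{i\ge1}E_iy_i/\sum_{i\ge1}E_i$ is independent of $D_0$, and $P(1-D_0\le b)=b^n$. Since $\sum_{i\ge1}D_iy_i=(1-D_0)M$,

$$K_y(t)=\mathbb E\min\{1,(t/M)^n\}\qquad(t>0).\tag{2}$$

In particular, $K_y(s)\le(s/t)^nK_y(t)$ for $s\ge t$. Applying (2) to $1-y$ gives, for $\theta<1$,

$$U(y)<\theta\iff\mathbb E\,\kappa(M)<\frac\alpha2,\qquad\kappa(u)=\min\Big\{1,\Big(\frac{1-\theta}{1-u}\Big)^n\Big\}.\tag{3}$$

Put $u_0=U(0)=1-(\alpha/2)^{1/n}\ge1/(2n)$. Since $U$ is the upper $\alpha/2$ quantile of $D_0+\sum_{i\ge1}D_iy_i$, we have $u_0\le U(y)\le u_0+\max_iy_i$.

**Lemma A.1 (Shape of $G$).** *Always $|G|\ge w:=(1-\alpha)/n$. For large $n$, both endpoints are within $C/n$ of $\bar y\mp z\hat\sigma/\sqrt n$.*

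*Proof.* Let $W=\sum_{i\ge1}D_iy_i$. With probability at least $1-\alpha$, both $W\ge L$ and $W+D_0\le U$. Thus $1-\alpha\le P(D_0\le|G|)\le n|G|$.

For the second claim, it suffices by symmetry to treat $t=L(y)$ with $y\ne0$. Put $d=n(\bar y-t)$ and $s^2=(n-1)\hat\sigma^2$. The variable
$$\Xi=\sum_{i\ge1}(y_i-t)E_i-tE_0$$
has mean $d-t$ and variance $\tau^2=s^2+d^2/n+t^2$, and $P(\Xi\le0)=\alpha/2$.

Chebyshev's inequality gives $|d-t|\le C\tau$. For large $n$ it follows that $d^2\le C(s^2+1)\le Cn$, and so $|\tau-s|\le C$. The Berry–Esseen theorem gives $|\Phi(-(d-t)/\tau)-\alpha/2|\le C/\tau$. For $\tau$ above a constant, this implies $|d-t-z\tau|\le C$. For smaller $\tau$, the Chebyshev bound implies the same. Hence $|d-z\sqrt n\hat\sigma|\le C$. ∎

**Lemma A.2 (Relocation).** *Let $B$ be label-only, with coverage at least $1-\alpha$ and $|B|\ge n^{-2}$. Let $\pi$ be a function of the labels with $0\le\pi\le n^{-7}$. Suppose every law satisfies one of:*

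*(i) $P(\theta\notin B)\le\alpha-2n^{-7}$;*

*(ii) $\mathbb E\pi\ge\exp(-Cn^{3/4}\log n)$ and $\mathbb E[\pi\mathbf 1\{\theta\in B\}]\le n^{-9}\,\mathbb E\pi$.*

*Then $B$ has reserve $\exp(-C'n^{3/4}\log n)$.*

*Proof.* With probability $\pi$, replace $B$ by an interval of length $n^{-2}$ whose center is uniform on $[0,1]$. That interval covers any $\theta$ with probability at least $n^{-2}/2$. In case (i), coverage falls by at most $n^{-7}$. In case (ii), it rises by at least $(n^{-2}/2-n^{-9})\mathbb E\pi$. ∎

### A.2 Proof of Theorem 4.6: Cost of Switching

For $r$ i.i.d. variables in $[0,1]$, the sample standard deviation deviates from the true one by more than $\epsilon$ with probability at most $2e^{-(r-1)\epsilon^2/2}$ (Maurer and Pontil, 2009, Theorem 10).

Let $\mathcal F$ be generated by $f$ and the first $2\ell$ points, and write $v=v(f)$. Define the events:

- $\Omega_1\in\mathcal F$: both $\hat s$ and $\hat s_f$ are within $\eta$ of their population values. This implies $|\hat v-v|\le\eta$.
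- $\Omega_2$: $|\hat\sigma-\sigma|\le\eta$.
- $\Omega_3$: the endpoints of $B$ are as in Definition 3.2.
- $\Sigma\in\mathcal F$: $z\hat v+2A\eta\le z\hat s$.

Then $P(\Omega_1^c)+2P(\Omega_2^c)\le\delta$ and $P(\Omega_3^c\mid\text{data})\le\eta$. Also $n'\ge(1-6\eta)n$. Assume $A\ge2z+1$. The constants below do not depend on $A$.

**Width.** By construction, $|J|\le|B|$. Work on $\Omega_1\cap\Omega_2$. On $\Sigma$ we have $|J|\le2h\le2(zv+(A+z)\eta)/\sqrt n$. Off $\Sigma$ we have $J=B$ and $z\hat\sigma\le zv+(2A+3z)\eta$. In both cases $\sqrt n|J|\le2zv+8A\eta$.

**Reduction to a conditional comparison.** Let $\Gamma=\Sigma\cap\Omega_1$. On $\Gamma$,

$$v\le\sigma\quad\text{and}\quad\sigma\ge A\eta/z.\tag{4}$$

On $\Gamma\cap\Omega_2\cap\Omega_3$ we have $|B|\ge2(z\hat s-(2z+1)\eta)/\sqrt n\ge2h$, so $J=I$. On the same event, $\theta\in B$ implies
$$\Lambda:=\{\sqrt n|\bar Y-\theta|\le z\sigma+(z+1)\eta\}.$$
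Since $J=B$ off $\Sigma$, the following holds on every outcome:

$$\mathbf 1_{\theta\in J}-\mathbf 1_{\theta\in B}\ge\mathbf 1_\Gamma\big(\mathbf 1_{\theta\in I}-\mathbf 1_\Lambda-2\cdot\mathbf 1_{\Omega_3^c}\big)-\mathbf 1_{\Omega_1^c}-2\cdot\mathbf 1_{\Omega_2^c}.$$

It therefore suffices to show that $P(\theta\in I\mid\mathcal F)\ge P(\Lambda\mid\mathcal F)+2\eta$ on $\Gamma$.

**The classical side.** Given $\mathcal F$, the quantity $n(\bar Y-\theta)$ is a constant plus a sum of $n'$ centered labels. Among intervals of a given length, the centered one has the largest normal probability. So Berry–Esseen gives, whatever the constant,

$$P(\Lambda\mid\mathcal F)+2\eta\le2\Phi\Big(\sqrt{\tfrac n{n'}}\Big(z+\tfrac{(z+1)\eta}\sigma\Big)\Big)-1+\frac C{\sigma\sqrt{n'}}+2\eta\le1-\alpha+\frac{C_1\eta}\sigma.\tag{5}$$

**The prediction-powered side.** Given $\mathcal F$, the error $T-\theta$ is a sum of independent centered terms, each bounded by $2/n'$. Its variance is $\tau^2/n'$ with $\tau\le v$, because $\gamma^2/N=\gamma(1-\gamma)/n$. Put $b=A\eta/2$. For large $A$ we have $h\sqrt{n'}\ge z\tau+b$.

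If $\tau\le b\sqrt{\alpha/2}$, Chebyshev's inequality gives conditional coverage at least $1-\alpha/2$. By (4), this is at least the right side of (5) once $A\ge2C_1z/\alpha$.

Otherwise $b/\tau\le\sqrt{2/\alpha}$, and Berry–Esseen gives

$$P(\theta\in I\mid\mathcal F)\ge2\Phi(z+b/\tau)-1-\frac C{\tau\sqrt{n'}}\ge1-\alpha+\frac{(cA-C)\eta}\tau.$$

Since $\tau\le\sigma$, this is again at least the right side of (5) for large $A$. ∎

### A.3 Proof of Lemma 4.8: Binary Labels

Let $S=\sum_iY_i$, let $\xi$ be an independent uniform variable, and let $F_\theta$ be the distribution function of $S+\xi$. Let $\theta_\beta(t)$ solve $F_\theta(t)=\beta$ for $\beta<t<n+\beta$. Set it to $0$ for smaller $t$ and to $1$ for larger $t$. Then
$$G=[\theta_{1-\alpha/2}(S),\ \theta_{\alpha/2}(S+1)].$$
Stevens' interval $B_a=[\theta_{1-a/2}(S+\xi),\theta_{a/2}(S+\xi)]$ misses on each side with probability at most $a/2$.

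**Derivative bounds.** At $t=k+x$ with $0<x<1$, put $b=P_\theta(S=k)$. Then

$$\partial_tF=b,\qquad-\partial_\theta F=bR,\qquad R=\frac{(1-x)k}\theta+\frac{x(n-k)}{1-\theta}.$$

Suppose $F_\theta(t)\in[\alpha/4,1-\alpha/4]$, so that both $P(S\ge k)$ and $P(S\le k)$ are at least $\alpha/4$.

- Markov's inequality for $S$ and $n-S$ gives $R\le4n/\alpha$.
- Chebyshev's inequality gives $|k-n\theta|\le C\sqrt{n\theta(1-\theta)}$. For $1\le k\le n-1$, this yields $n\theta\le Ck$ and $n(1-\theta)\le C(n-k)$, so $R\ge cn$. For $k=0$ we have $x\ge\alpha/4$, and for $k=n$ we have $1-x\ge\alpha/4$, so again $R\ge cn$.
- By unimodality, every atom in one of the two tails at $k$ is at most $b$. All but $\alpha/8$ of the mass lies on $C\sqrt n$ atoms. Hence $b\ge c/\sqrt n$.

So for $\beta\in[\alpha/4,1-\alpha/4]$, the function $\theta_\beta(t)$ is $C/\sqrt n$-Lipschitz in $\beta$. Its slope in $t$ lies in $[c/n,C/n]$ when $\beta<t<n+\beta$.

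**Saving width.** Both endpoints of $B_\alpha$ have slope at least $c/n$ on $(1-\alpha/2,n+\alpha/2)$. This range meets $[S,S+1]$ in length at least $\alpha/2$. Hence $|G|-|B_\alpha|\ge c/n$ for every $\xi$. Taking $\delta=c'/\sqrt n$ with $c'$ small gives $|B_{\alpha-\delta}|\le|G|$. The endpoints of $B_{\alpha-\delta}$ are within $C/n$ of those of $G$.

**Removing the randomization.** If $S\in\{0,n\}$, report $G$. Otherwise report $B_{\alpha-\delta}$, taking $\xi$ to be the rank of the label sequence among its $\binom nS$ rearrangements, divided by $\binom nS$. Given $S$, the distribution function of this $\xi$ is within $1/n$ of uniform.

Let $\theta\le1/2$; the other case is symmetric. The interval lies above $\theta$ with probability at most $(\alpha-\delta)/2+1/n+2^{-n}$. It can lie below $\theta$ only if $\theta>u_0$. The probability is then at most
$$\max\{P(S=0),(\alpha-\delta)/2\}+1/n\le\alpha/2+1/n.$$
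The total is at most $\alpha-\delta/4$ for large $n$. ∎

### A.4 Proof of Lemma 4.9(a): Gaffke's Interval

Put $x_0=n^{-2}$ and $p_0=P(Y<x_0)$. We treat three classes of laws in turn.

**Step 1: Laws with a very small mean.** Define $B$ from $G$ as follows. When $U\le u_0+w$, replace $G$ with probability $1/n$ by $[u_0,u_0+w]$. By Lemma A.1, $w\le|B|\le|G|$.

- If $\theta<u_0$, then $U<\theta$ is impossible, so $B$ misses with probability at most $\alpha/2+1/n$.
- If $u_0\le\theta\le u_0+w$, the replacement covers $\theta$, and every sample with $U<\theta$ is eligible for it. So $B$ misses with probability at most $\alpha-\alpha/(2n)$.
- If $\theta>u_0+w$, then $B$ covers $\theta$ exactly when $G$ does.

Thus $B$ is valid, and condition (i) of Lemma A.2 holds when $\theta\le u_0+w$. From now on, assume $\theta>u_0+w$.

**Step 2: Laws with $p_0\le n^{-8}$.** We show that $P(L>\theta)\le\alpha/2-cn^{-6}$, which gives (i).

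Fix $y$ with all $y_i\ge x_0$ and $t:=L(y)>\theta$. When $M>t$,

$$\frac{t-x_0}{M-x_0}\le\frac tM\big(1-x_0(M-t)\big).$$

Put $s=t(1+1/(3n))$. By (2), $K_y$ has density $g(s)=(n/s)\,\mathbb E[(s/M)^n;M>s]$. Since $K_y(t)=\alpha/2$,

$$\frac\alpha2-K_{y-x_0}(t-x_0)\ge x_0\,\mathbb E\big[(t/M)^n(M-t)_+\big]\ge x_0(s-t)\Big(\frac ts\Big)^n\frac{s\,g(s)}n.\tag{6}$$

The density $g$ is that of a linear image of the uniform law on a simplex. It is therefore log-concave, and hence unimodal on $[0,1]$. This gives $g(s)\ge\min\{K_y(s),1-K_y(s)\}$. Since $\alpha/2\le K_y(s)\le e^{1/3}/2<3/4$, we obtain $g(s)\ge\alpha/4$. With $t\ge1/(2n)$, the right side of (6) is at least $cn^{-6}$.

Let $Y'=\max(Y,x_0)$, with mean $\theta'\le\theta+p_0x_0$. Then $\theta'-x_0\le(1+p_0)(t-x_0)$, so

$$K_{y-x_0}(\theta'-x_0)\le(1+p_0)^n(\alpha/2-cn^{-6})\le\alpha/2-cn^{-6}/2.$$

The samples of $Y$ and $Y'$ agree except with probability $np_0\le n^{-7}$. Applying (1) to $Y'-x_0$ proves the claim.

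**Step 3: The remaining laws.** If $P(U<\theta)\le\alpha/4$, then (i) holds. So assume

$$\theta>u_0+w,\qquad p_0>n^{-8},\qquad P(U<\theta)>\alpha/4.$$

We verify (ii). Put $m=\lceil n^{3/4}\rceil$, $q=n^{-1/4}$ and $R=e^{3m}$. Let $j_*=O(\log n)$ be the least integer with $2^{-j_*}\le w$. Define

$$A_j=\{y_1,\dots,y_m<x_0,\ \ y_{m+1},\dots,y_n\le2^{-j}\},\qquad\pi=n^{-8}\sum_{j=0}^{j_*}R^{\,j-j_*}\mathbf 1_{A_j}.$$

This function does not depend on $P$. It satisfies $\pi\le n^{-7}$ and
$$\mathbb E\pi\ge n^{-8}R^{-j_*}n^{-8m}\ge\exp(-Cn^{3/4}\log n).$$
It remains to show that each level $j$ contributes at most $n^{-10}\mathbb E\pi$ to $\mathbb E[\pi\mathbf 1\{\theta\in B\}]$.

*The last level.* On $A_{j_*}$ we have $U\le u_0+w<\theta$, so the contribution is zero.

*Light levels.* Suppose $j<j_*$ and $P(Y>2^{-j-1}\mid Y\le2^{-j})\le q$. Then
$$P(A_{j+1})\ge(1-q)^nP(A_j)\ge e^{-2m}P(A_j).$$
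The $j$th term of $\mathbb E\pi$ is therefore at most $e^{-m}$ times the next one.

*Heavy levels.* For any other $j$, we prove that $P(U\ge\theta\mid A_j)\le n^{-10}$. Put $\epsilon=m/n$ and $\mu=\mathbb E[Y\mid Y\le2^{-j}]$. Then $\mu\ge q2^{-j-1}$, so $\epsilon\mu\ge cn^{-3/2}$.

If $\zeta\in[0,2^{-j}]$ has mean $\nu$ and is independent of $E_1$, then $\mathbb E(\zeta E_1)^r\le r!\,2^{-j(r-1)}\nu$. By Bernstein's inequality, when $\nu\ge\mu$, a sum of at least $n/2$ independent copies of $\zeta E_1$ has relative error at most $\epsilon/10$, except with probability
$$2e^{-c\epsilon^2nq}\le2e^{-cn^{1/4}}.$$
The same holds for $\sum_{i\ge1}E_i$.

Apply this under $P$ with $\zeta=\min(Y,2^{-j})$, whose mean is at least $\mu$. Apply it also under $P(\cdot\mid A_j)$ to the last $n-m$ labels, whose mean is $\mu$. Except with probability $n^{-20}$ over the labels and the $E_i$,

$$M\ge a:=\mu(1-\epsilon/4)\qquad\text{under }P,$$

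$$M\le x_0+\mu(1-\epsilon)(1+\epsilon/4)\le b:=\mu(1-\epsilon/2)\qquad\text{under }P(\cdot\mid A_j).$$

By Markov's inequality, each bound holds with conditional probability at least $1-n^{-10}$ given the labels, outside a set of labels of probability $n^{-10}$.

Since $P(U<\theta)>\alpha/4$, some label vector outside the first exceptional set has $U<\theta$. By (3) and the monotonicity of $\kappa$, we get $(1-n^{-10})\kappa(a)<\alpha/2$. Hence $\kappa(a)\le\alpha/2+n^{-10}<1$, and

$$\kappa(b)=\kappa(a)\Big(\frac{1-a}{1-b}\Big)^n\le\Big(\frac\alpha2+n^{-10}\Big)(1-cn^{-3/2})<\frac\alpha2-n^{-10}.$$

Every label vector in $A_j$ outside the second exceptional set thus has $\mathbb E\kappa(M)\le\kappa(b)+n^{-10}<\alpha/2$. By (3), it has $U<\theta$.

Summing over the $j_*+1\le n$ levels gives (ii), and Lemma A.2 completes the proof. ∎

### A.5 Proof of Lemma 4.9(b): General Baselines

Let the label values be $a_1<\dots<a_k$, and let $U$ now denote the baseline's upper endpoint. Keep $m$ and $q$ as above, and put $R=n^{4m}$. Define

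$$A_{ij}=\{y_1,\dots,y_m\le a_i,\ \ y_{m+1},\dots,y_n\le a_j\},\qquad\pi=n^{-8}\sum_{i,j=1}^kR^{-i-j}\mathbf 1_{A_{ij}}.$$

Then $n^{-8}R^{-2k}\le\pi\le n^{-7}$. If $P(U<\theta)\le\alpha/4$, condition (i) holds, so assume otherwise. Let $i_*$ be the least index with $P(Y\le a_{i_*})\ge n^{-2}$. We again bound the contribution of each term of positive probability by $n^{-10}\mathbb E\pi$.

If $i>i_*$, the $(i,j)$ term of $\mathbb E\pi$ is at most $n^{2m}/R$ times the $(i_*,j)$ term. If $j>i_*$ and $P(Y=a_j\mid Y\le a_j)\le q$, it is at most $e^{2m}/R$ times the $(i,j-1)$ term.

For each remaining term, $i\le i_*$, and either $j\le i_*$ or $P(Y=a_j\mid Y\le a_j)>q$. Let $N_l$ count the labels exceeding $a_l$.

- For $l<i_*$, we have $N_l=n$ under $P$, except with probability $1/n$.
- For $l\ge\max(i_*,j)$, we have $N_l=0$ on $A_{ij}$.
- For $i_*\le l<j$, put $p_l=P(Y>a_l\mid Y\le a_j)>q$. Given $A_{ij}$, the count $N_l$ is $\mathrm{Bin}(n-m,p_l)$. Under $P$, it stochastically dominates $\mathrm{Bin}(n,p_l)$. By Chernoff's bound, it is at most $(n-m/2)p_l$ in the first case and at least this in the second, except with probability $e^{-cn^{1/4}}$.

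Since $P(U<\theta)>\alpha/4$, some $y^*$ with $U(y^*)<\theta$ satisfies all the lower bounds. Given $A_{ij}$, with probability at least $1-n^{-10}$ we have $N_l(Y)\le N_l(y^*)$ for all $l$. The sorted sample is then coordinatewise at most the sorted $y^*$. By symmetry and monotonicity, $U(Y)\le U(y^*)<\theta$.

Summing the $k^2$ contributions gives (ii), and Lemma A.2 applies. ∎

### A.6 Proof of Proposition 4.1: Gaussian Labels

Let $H=\{|J|\le r|B_t|\}$, and let $P_0$ denote the law at correlation zero. At fixed $(\theta,\sigma)$, the Kullback–Leibler divergence of the data law at $\rho$ from $P_0$ is $-\frac n2\log(1-\rho^2)$. By data processing, this is at least $p\log(1/P_0(H))-\log2$. Hence
$$P_0(H)\ge2^{-1/p}(1-\rho^2)^{n/(2p)}.$$

Now work at correlation zero. The data are equivalent to $(\bar Y,\log\hat\sigma,Z)$, where $Z$ collects the standardized residuals, the pseudo-labels and any randomization. The pivot $T=\sqrt n(\bar Y-\theta)/\hat\sigma$ has Student's distribution and is independent of $Z$.

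Draw $\log\sigma$ uniformly from $[-Q,Q]$ and, independently, $\theta$ uniformly from $[-e^{2Q},e^{2Q}]$. Given the standardized errors $\varepsilon_i=(Y_i-\theta)/\sigma$,
$$(\bar Y,\log\hat\sigma)=(\theta+\sigma\bar\varepsilon,\ \log\sigma+\log\hat\sigma_\varepsilon).$$
The total variation distance between this conditional law and the prior tends to zero as $Q\to\infty$. So up to $o(1)$ in total variation, $T$ is independent of the data.

The event $\theta\in J$ says that $T$ lies in a data-determined interval of length at most $2t$, and at most $2rt$ on $H$. Student's density is symmetric and unimodal, so the prior-averaged coverage is at most
$$1-\alpha-P\{rt<|T|\le t\}\inf_{\theta,\sigma}P_0(H)+o(1).$$
Letting $Q\to\infty$ completes the proof. ∎

### A.7 Proof of Proposition 4.10: Error and Power

Fix the law of $X$, and let $P^0_\theta$ make $Y\sim\mathrm{Bernoulli}(\theta)$ independent of $X$. Under these laws the covariates are mere randomization. Every law with the same $X$-marginal is absolutely continuous with respect to $P^0_{1/2}$. So an almost-sure statement under independence holds under every such law.

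**(a)** Under the uniform prior and the loss $(\hat\theta-\theta)^2/\{\theta(1-\theta)\}$, the estimator $\bar Y$ is the unique Bayes rule among randomized rules, and its Bayes risk is finite. An estimator that is never worse is also Bayes, so it equals $\bar Y$ almost surely.

**(b)** Fix $t\in(0,1)$. The event $t\in G$ has the form $k_1\le S\le k_2$. Also
$$P^0_\theta(t\in J)=\sum_kc_kP^0_\theta(S=k),$$
with coefficients $c_k\ge0$ that do not depend on $\theta$. Comparing orders of vanishing as $\theta\to0$ and $\theta\to1$ forces $c_k=0$ outside $[k_1,k_2]$. So $t\in J$ implies $t\in G$, almost surely under every law. For $t\notin[0,1]$ this is immediate. By Fubini's theorem, $|J\setminus G|=0$ almost surely.

Let $V=\mathbb E\operatorname{Var}(Y\mid X)>0$. For fixed $h$ and large $n$, define
$$\frac{dP_h}{dP}=1+\frac{h(Y-f^*(X))}{V\sqrt n}.$$
This law has the same $X$-marginal and has mean $\theta_h=\theta+h/\sqrt n$. Its data law is mutually contiguous with that of $P$.

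By Lemma A.1 and the central limit theorem, $P_h(\theta_h\in G)\to1-\alpha$. Validity of $J$ then gives $P_h(\theta_h\in G\setminus J)\to0$, and contiguity gives the same under $P$. Integrating over bounded $h$, and using $G\subset\theta\pm O_P(n^{-1/2})$, we obtain $\sqrt n|G\setminus J|\to0$ in probability. Since $\sqrt n|G|\to2z\sigma>0$, the claim follows. ∎
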